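# Blow-up and Collapse of the Scalar Feedback Particle Filter with a Polynomial Galerkin Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the feedback particle filter when its gain is recomputed from the $N$ particles by the Galerkin algorithm with basis $\{x,\dots,x^M\}$. The model is scalar and linear, and the prior has Gaussian tails. The algorithm is known to be consistent for independent particles. It is shown that this does not carry over to the filter.

For the explicit Euler scheme, with $N\to\infty$ at a fixed small time-step $\tau$, there is a dichotomy for every $M\ge2$. If the first $M+1$ moments of the prior are Gaussian, the filter reduces to the constant gain filter. Otherwise, with probability $1-O(\sqrt\tau\log(1/\tau))$, its mean and variance exceed $\exp(\tau^{-1/(9M)})$ in magnitude within $8\log_2(1/\tau)$ steps.

Two further results concern a static state in continuous time. For $M=2$ and a skewed prior, one particle cancels the skewness of the ensemble, and the filter converges to the constant gain filter. For $M\ge4$ and an initial gain of full degree, a particle reaches distance $N^{1/(2M-2)-o(1)}$ in vanishing time, with probability tending to one.

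## I. Introduction

This paper examines whether error estimates for a gain approximation remain valid once the gain is used to move the particles. The filtering problem is

$$dX_t=aX_t\,dt+\sigma_B\,dB_t,\qquad dZ_t=X_t\,dt+dW_t,\tag{1}$$

where $a\in\mathbb R$, $\sigma_B\ge0$, and $B,W$ are independent standard Wiener processes. The initial state $X_0\in\mathbb R$ is independent of them and has a density $\rho$, which need not be Gaussian. The case $a=\sigma_B=0$ is called *static*.

The feedback particle filter (FPF) of Yang, Mehta and Meyn [2] has the Itô form

$$dX^i_t=aX^i_t\,dt+\sigma_B\,dB^i_t+K_t(X^i_t)\Big(dZ_t-\frac{X^i_t+m_t}{2}\,dt+\frac\theta2K_t'(X^i_t)\,dt\Big),\tag{2}$$

with $\theta=1$. The choice $\theta=0$, which omits the Wong–Zakai correction, is also considered. The $X^i_0$ are drawn from $\rho$ and the $B^i$ are Wiener processes, all independent of each other and of (1). The process $m_t$ is the mean of the $N$ particles. The exact gain is $K=\phi'$, where $\phi$ solves the Poisson equation

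$$-(p\,\phi')'=(x-m)\,p\tag{3}$$

and $p$ is the conditional density of a particle.

The Galerkin algorithm [3] approximates $\phi$ in a finite-dimensional space using only the particles. Taghvaei and Mehta [1] analyzed it for independent samples from $p$. The law of large numbers argument in their Proposition 1 shows that, for a fixed basis, the empirical gain converges to the projection of the exact gain. They also simulated the static model with a bimodal prior and the basis $\{x,\dots,x^5\}$. Some particles diverged, and they attributed this to negative gains caused by Gibbs oscillations.

Later error estimates, for the diffusion map gain [4] and for a Hermite function method applied to a density estimate [5], also assume independent samples. For the interacting system, propagation of chaos is known in the linear Gaussian case [6], and the diffusion map filter is analyzed in [7]. The survey [8] names the choice of basis as the main difficulty with the Galerkin algorithm. I am not aware of an earlier result on the many-particle limit of (2) with a polynomial basis of degree two or more.

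The contributions of this paper are three negative results for the basis $\{x,\dots,x^M\}$ and priors with Gaussian tails (Assumption A1 below).

1. For every $M\ge2$, the Euler scheme with a small fixed time-step either reduces to the constant gain filter as $N\to\infty$ or blows up with high probability (Theorem 1). The second case occurs exactly when the added basis functions change the initial gain. It includes gains that are positive everywhere.
2. In continuous time, for the static model with $M=2$ and a skewed prior, the many-particle limit is the constant gain filter (Theorem 2). A single particle removes the whole effect of the quadratic basis function.
3. In continuous time, for the static model with $\theta=1$, $M\ge4$ and an initial gain of degree $M-1$, particles escape to a distance polynomial in $N$ in vanishing time (Theorem 3). This covers the model and basis simulated in [1].

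Hutzenthaler, Jentzen and Kloeden [9] showed that Euler's method with superlinear coefficients has diverging moments, because rare paths grow doubly exponentially. The last step in the proof of Theorem 1 uses their idea. Dos Reis, Engelhardt and Smith [10] showed numerically that such paths can corrupt a whole particle system. Divergence of other ensemble methods is proved in [11], [12]. The difficulty here is that the superlinear coefficients are refitted to the ensemble at every step, so outlying particles might suppress them. Theorem 2 shows that this does happen in continuous time. Its proof uses a Möbius reduction of the kind known for coupled oscillators [13]. A vanishing mass that carries a moment also appears in maximum entropy closures [14].

The paper is organized as follows. Sec. II contains the preliminaries. The discrete-time and continuous-time results appear in Sec. III and Sec. IV. They are applied to the example of [1] in Sec. V. The proofs are in the Appendix.

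## II. Mathematical Preliminaries

Let $Y$ be a random variable with finite moments of all orders and at least $M$ points in its support. Write $m=\mathsf EY$, $u=Y-m$ and $v=\mathsf Eu^2$. The *Galerkin gain* of $Y$ is the polynomial $K$ of degree at most $M-1$ such that $\mathsf E[K(Y)\psi'(Y)]=\mathsf E[u\,\psi(Y)]$ for all polynomials $\psi$ of degree at most $M$. This is the weak form of (3) restricted to the basis. Equivalently,

$$\mathsf E[K(Y)u^j]=\frac{\mathsf Eu^{j+2}}{j+1},\qquad j=0,\dots,M-1.\tag{4}$$

The coefficients of $K$ are smooth functions of the moments of $Y$ up to order $\max(2M-2,M+1)$. The filter applies (4) to the empirical distribution of the particles.

By (4), $\mathsf EK(Y)=v$, and for $3\le k\le M+1$,

$$D_k(Y):=\mathsf Eu^k-(k-1)\,v\,\mathsf Eu^{k-2}=(k-1)\operatorname{Cov}\big(K(Y),u^{k-2}\big).\tag{5}$$

Hence $K$ is constant if and only if $D_3=\dots=D_{M+1}=0$, that is, if and only if the first $M+1$ moments of $Y$ are those of a Gaussian. The mean, variance, skewness and Galerkin gain of the prior are denoted $m_\rho$, $v_\rho$, $\gamma_\rho$ and $K_\rho$.

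**Problem statement:** Determine the behavior of the filter with gain (4) as $N\to\infty$, for fixed $M$.

The following is assumed throughout.

**Assumption A1:** $\rho(x)=\exp(-x^2/(2\sigma^2)-V(x))$, where $\sigma>0$, $V\in C^1$ and $V'$ is bounded.

This includes the scalar densities admitted in [1] and all finite Gaussian mixtures with equal variances. Below, $c$ and $C$ are positive constants that do not depend on $N$ or on the time-step. Assumption A1 implies

$$ce^{-Cx^2}\le\rho(x)\le Ce^{-cx^2},\qquad \rho(y)\ge c\rho(x)\ \text{ for } y\in I(x),\tag{6}$$

where $I(x)$ is the smallest interval containing $[-1,1]$ and $x$.

**Example 1.** For $M=2$, the gain is $K(x)=v+\frac12\gamma\sqrt v\,(x-m)$, where $\gamma=\mathsf Eu^3/v^{3/2}$ is the skewness.

**Example 2.** For $M=3$ and $Y$ symmetric about zero,

$$K(x)=v+b\,(x^2-v),\qquad b=\frac{\mathsf EY^4-3v^2}{3(\mathsf EY^4-v^2)}.$$

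The mixture $\frac34N(0,\sigma^2)+\frac18N(-1,\sigma^2)+\frac18N(1,\sigma^2)$ has $\mathsf EY^4-3v^2=1/16$. Thus $0<b<1/3$, and $K$ is nonconstant and positive everywhere.

## III. Blow-up in Discrete Time

**Euler scheme:** For a time-step $\tau$, let $z_n=Z_{(n+1)\tau}-Z_{n\tau}$. The explicit discretization of (2) is

$$X^i_{n+1}=F_n(X^i_n)+\sigma_B\sqrt\tau\,\zeta^i_n,$$

$$F_n(x)=x+a\tau x+K_n(x)\Big(z_n-\frac\tau2(x+m_n)+\frac{\theta\tau}2K_n'(x)\Big),\tag{7}$$

where the $\zeta^i_n$ are independent standard normal variables. In the $N$-particle scheme, $K_n$ and $m_n$ are the empirical gain $K_n^{(N)}$ and the empirical mean $m_n^{(N)}$. The empirical variance is denoted $v_n^{(N)}$.

**Many-particle limit:** The main result is the following. Its proof appears in Appendix B.

**Theorem 1.** Consider the scheme (7) under Assumption A1, with $M\ge2$ and $\theta\in\{0,1\}$. The following hold for all sufficiently small $\tau$.

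(i) Suppose $K_\rho$ is constant. Then for each $n$, almost surely as $N\to\infty$, $(m_n^{(N)},v_n^{(N)})\to(m_n,v_n)$ and $K_n^{(N)}$ converges to the constant $v_n$. Here $(m_0,v_0)=(m_\rho,v_\rho)$ and

$$m_{n+1}=(1+a\tau)m_n+v_n(z_n-\tau m_n),\qquad v_{n+1}=\big(1+a\tau-\tfrac12\tau v_n\big)^2v_n+\sigma_B^2\tau .$$

(ii) Suppose $K_\rho$ is not constant, and let $n_\tau=8\log_2(1/\tau)$. Then

$$\liminf_{N\to\infty}\mathsf P\Big[\max_{n\le n_\tau}v_n^{(N)}\ge e^{\tau^{-1/(9M)}}\ \text{ and }\ \max_{n\le n_\tau}|m_n^{(N)}|\ge e^{\tau^{-1/(9M)}}\Big]\ge1-C\sqrt\tau\log\frac1\tau .$$

The maxima are taken over the steps at which the scheme is defined.

**Remark 1.** A Gaussian distribution is determined by its moments. Every non-Gaussian prior satisfying A1 therefore falls under (ii) for all large $M$. The elapsed time $\tau n_\tau$ tends to zero with $\tau$. By Example 2, the initial gain need not change sign.

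**Remark 2.** The limit $N\to\infty$ is taken first, as in the consistency result of [1]. The theorem does not estimate how large $N$ must be for a given $\tau$.

## IV. Collapse and Escape in Continuous Time

This section considers (2) for the static model, without time discretization.

**Quadratic basis:** With the constant gain $K_t=v_t$, the many-particle limit of (2) is

$$\bar X^i_t=\bar m_t+\sqrt{\bar v_t/v_\rho}\,(X^i_0-m_\rho),\qquad \bar v_t=\frac{v_\rho}{1+v_\rho t},\qquad \bar m_t=\bar v_t\Big(\frac{m_\rho}{v_\rho}+Z_t\Big).$$

Its mean and variance are those of the Kalman filter. The next result is proved in Appendix C.

**Theorem 2.** Consider the static model under Assumption A1, with $M=2$, $\theta\in\{0,1\}$ and $\gamma_\rho>0$. Fix $T>0$. The system (2) has a solution on $[0,T]$ with probability tending to one. The following limits hold in probability as $N\to\infty$.

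(i) $\displaystyle\sup_{t\le T}\frac1N\sum_{i=1}^N|X^i_t-\bar X^i_t|^2\to0$.

(ii) The slope of $K_0$ tends to $\frac12\gamma_\rho\sqrt{v_\rho}$, but the slope of $K_t$ tends to $0$ for every $t\in(0,T]$.

(iii) $N^{-1/3}\min_iX^i_t\to-\gamma_\rho^{1/3}\sqrt{\bar v_t}$ for every $t\in(0,T]$.

The case $\gamma_\rho<0$ follows by reflection.

**Remark 3.** By (i), the limiting distribution at time $t$ is an affine image of the prior. Its Galerkin gain has slope $\frac12\gamma_\rho\sqrt{\bar v_t}\ne0$. By (ii), the gain computed by the filter does not converge to it. Treating the particles as independent samples from their limiting distribution therefore predicts the wrong gain at every positive time.

**Higher degree:** The next result is proved in Appendix D.

**Theorem 3.** Consider the static model under Assumption A1, with $M\ge4$ and $\theta=1$. Suppose $K_\rho$ has degree exactly $M-1$. Let $0<\beta<1/(2M-2)$, and let $A_N\to\infty$ arbitrarily slowly. With probability tending to one, the solution of (2) exists up to a time

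$$t\le A_N(\log N)^{-(M-2)}$$

at which $\max_i|X^i_t|=N^\beta$.

**Remark 4.** Initially $\max_i|X^i_0|$ is of order $\sqrt{\log N}$. The distance $N^{1/(2M-2)}$ is where one particle begins to change the matrix of the linear system (4). Theorem 3 concerns the extreme particles only. The limit of the empirical distribution in continuous time is not identified here for $M\ge3$.

## V. The Bimodal Example

The experiment in [1] uses the static model with $\rho=\frac12N(-1,\sigma^2)+\frac12N(1,\sigma^2)$ and $M=5$. Its observation noise is normalized to one by rescaling $t$ and $Z$. With $s=\sigma^2$, the even moments of $\rho$ are

$$\mu_2=1+s,\qquad\mu_4=1+6s+3s^2,\qquad\mu_6=1+15s+45s^2+15s^3 .$$

Therefore $D_4=-2$ and $D_6=-4-20s$. Since $D_4\ne0$, Theorem 1(ii) applies for every $M\ge3$ and every $\sigma$.

The monic orthogonal polynomial of degree four is $P(x)=x^4-bx^2+\text{const.}$, where

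$$b=\frac{\mu_6-\mu_2\mu_4}{\mu_4-\mu_2^2}=\frac{4+18s+6s^2}{2+s}.$$

For $M=5$, the coefficient of $x^4$ in $K_\rho$ is $\mathsf E[K_\rho P]/\mathsf E[P^2]$. By (5),

$$\mathsf E[K_\rho P]=\frac{D_6}5-\frac{bD_4}3=\frac{16(1+3s)}{15(2+s)}>0 .$$

So Theorem 3 also applies for every $\sigma$. For large $N$, particles in this model escape even when (2) is integrated exactly.

## References

[1] A. Taghvaei and P. G. Mehta. Gain function approximation in the feedback particle filter. *Proc. IEEE Conf. Decision and Control*, 2016. arXiv:1603.05496.

[2] T. Yang, P. G. Mehta and S. P. Meyn. Feedback particle filter. *IEEE Trans. Automat. Control*, 58(10):2465–2480, 2013.

[3] T. Yang, R. S. Laugesen, P. G. Mehta and S. P. Meyn. Multivariable feedback particle filter. *Automatica*, 71:10–23, 2016.

[4] A. Taghvaei, P. G. Mehta and S. P. Meyn. Diffusion map-based algorithm for gain function approximation in the feedback particle filter. *SIAM/ASA J. Uncertain. Quantif.*, 8(3):1090–1117, 2020.

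[5] R. Wang, P. Sun and X. Luo. Error estimates of the gain approximation by Hermite-Galerkin method in feedback particle filter. arXiv:2604.02735.

[6] A. Taghvaei and P. G. Mehta. Error analysis for the linear feedback particle filter. arXiv:1710.11008.

[7] S. Pathiraja and W. Stannat. Analysis of the feedback particle filter with diffusion map based approximation of the gain. arXiv:2109.02761.

[8] A. Taghvaei and P. G. Mehta. A survey of feedback particle filter and related controlled interacting particle systems (CIPS). arXiv:2301.00935.

[9] M. Hutzenthaler, A. Jentzen and P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A*, 467:1563–1576, 2011.

[10] G. dos Reis, S. Engelhardt and G. Smith. Simulation of McKean–Vlasov SDEs with super linear growth. arXiv:1808.05530.

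[11] D. Kelly, A. J. Majda and X. T. Tong. Concrete ensemble Kalman filters with rigorous catastrophic filter divergence. *Proc. Natl. Acad. Sci.*, 112(34):10589–10594, 2015.

[12] H. Y. Tan and Y. Chen. Geometric ergodicity of affine invariant ensemble Langevin and its discrete time variants. arXiv:2609.03326.

[13] S. A. Marvel, R. E. Mirollo and S. H. Strogatz. Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action. *Chaos*, 19:043104, 2009.

[14] M. Junk. Domain of definition of Levermore's five-moment system. *J. Stat. Phys.*, 93:1143–1167, 1998.

[15] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

## Appendix

### A. Lemmas on polynomials

Two classical inequalities are used for a real polynomial $Q$ of degree at most $k$ (see [15]).

- *Markov:* on an interval $I$, $\max_I|Q'|\le2k^2|I|^{-1}\max_I|Q|$.
- *Remez:* if $\delta$ is the largest modulus of a coefficient of $Q$, the set $\{|z|\le1:|Q(z)|<\delta\tau^k\}$ has measure at most $C_k\tau$.

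For a polynomial $F$, let $|F|_*$ be the largest modulus among its coefficients of degree two or more. Let $\pi$ be the density on $\mathbb R^q$ given by the product of $\rho$ and $q-1$ standard normal densities. The first lemma says that a polynomial image of $\pi$ cannot concentrate its large values near the roots of $F$.

**Lemma 1.** Let $Y$ be a polynomial on $\mathbb R^q$ of degree at most $d$, with $|Y(0)|\le1$. Let $F$ have degree at most $2M$.

(i) If a compact connected set $\mathcal R$ contains $0$ and a point where $|Y|=R\ge2$, then $\max_{\mathcal R}|F(Y)|\ge c|F|_*R^2$.

(ii) If $1\le r\le M+1$ and $|Y(\omega)|\ge2$, then

$$|F|_*^r\,|Y(\omega)|^{2r}\,\pi(\omega)\le(Cqd^2)^q\int|F(Y)|^r\,\pi .$$

*Proof.* (i) The image $Y(\mathcal R)$ contains $[R/2,R]$ or $[-R,-R/2]$. Apply equivalence of norms to the polynomial $t\mapsto F(\pm Rt)$ on $[1/2,1]$.

(ii) Apply (i) to the box $\mathcal R=\prod_jI(\omega_j)$. By (6), $\pi\ge c^q\pi(\omega)$ on this box. Markov's inequality in each coordinate shows that $|F(Y)|$ is at least half its maximum on a sub-box with sides $|I(\omega_j)|/(4q(2Md)^2)$. Integrate over the sub-box. ∎

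**Lemma 2.** Let $F$ have the form (7), with $K(x)=\sum_jk_jx^j$, $|z|\le1$ and $\tau\le1$. Suppose that, for some $\Gamma\ge1$,

$$|m|\le\Gamma,\qquad\max_j|k_j|\le\Gamma,\qquad\max_{j\ge1}|k_j|\ge1/\Gamma,\qquad|F|_*\ge\tau|K|_* .$$

Then $|F|_*\ge\tau^2/(20\Gamma^2)$.

*Proof.* Put $\epsilon=\tau/(20\Gamma^2)$. The claim is immediate if $|K|_*\ge\epsilon$. Otherwise $|k_1|\ge1/\Gamma$. The coefficient of $x^2$ in $F$ is

$$-\tfrac12\tau k_1+k_2\big(z-\tfrac12\tau m\big)+\tfrac32\theta\tau(k_1k_2+k_0k_3),$$

and its modulus is at least $\tau/(2\Gamma)-5\epsilon\Gamma=\tau/(4\Gamma)$. ∎

### B. Proof of Theorem 1

**Step 1: The limit $N\to\infty$.** Fix the observations. Let $\omega=(Y_0,\zeta_0,\zeta_1,\dots)$ have density $\pi$, with enough coordinates for the steps considered. In this proof, $\mathsf E$ and the norms $\|\cdot\|_p$ refer to $\omega$ only. Define

$$Y_{n+1}=F_n(Y_n)+\sigma_B\sqrt\tau\,\zeta_n,$$

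where $m_n$, $v_n$ and $K_n$ are now the mean, variance and Galerkin gain of $Y_n$. Put $u_n=Y_n-m_n$. Each $Y_n$ is a polynomial in $\omega$ of degree at most $(2M)^n$. If it is nonconstant, its support is infinite and $K_n$ is well defined. If it is constant, put $K_n=0$. This can happen only for $\sigma_B=0$, and then all later $Y_n$ are constant too.

In the $N$-particle scheme, $X^i_n$ is a polynomial in $(X^i_0,\zeta^i_0,\dots)$ with coefficients that do not depend on $i$. Suppose $Y_0,\dots,Y_n$ are nonconstant. By induction, using the strong law of large numbers and the continuity of (4), these coefficients converge almost surely to those of $Y_j$ at each step $j\le n+1$. Hence the empirical moments converge through step $n+1$, and the gains converge through step $n$.

If $K_\rho$ is constant, the cumulants of $Y_0$ of orders $3,\dots,M+1$ vanish. This property is preserved by affine maps and by adding independent Gaussian variables. By induction $K_n\equiv v_n$, and the stated recursions follow. For small $\tau$ the $v_n$ stay bounded and positive. This proves (i).

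From now on $K_\rho$ is nonconstant. Let $k_0\le M+1$ be the least index with $D_{k_0}(Y_0)\neq0$, and put $k=\max(3,k_0-1)$. Let $r$ be the even number in $\{M,M+1\}$. Set

$$L=\tau^{-1/(8M)},\qquad\Lambda=e^L,\qquad n_0=\lceil7\log_2(1/\tau)\rceil,\qquad n_1=n_0+M+1,\qquad q=n_1+2 .$$

**Step 2: Good observations.** Write $Y_{n+1}=\alpha_n+z_nK_n(Y_n)$, where $\alpha_n$ does not depend on $z_n$. Let $Q_n(z)=D_k(\alpha_n+zK_n(Y_n))$, a polynomial of degree at most $k$. Call the observations *good* if, for all $n\le n_1$:

- (G1) $|z_n|\le\tau^{2/5}$;
- (G2) $\|u_{n+1}\|_j\ge\tau\|K_n(Y_n)-v_n\|_j$ for $j=2,4,\dots,r$;
- (G3) $|F_n|_*\ge\tau|K_n|_*$;
- (G4) $|m_{n+1}|\ge\tau v_n$;
- (G5) $|Q_n(z_n)|$ is at least $\tau^k$ times the modulus of each coefficient of $Q_n$.

Since $z_n$ has fifth absolute moment $O(\tau^{5/2})$, (G1) fails at a given step with probability $O(\sqrt\tau)$. Given the signal and the earlier increments, $z_n$ has a density bounded by $\tau^{-1/2}$. For any seminorm, the set $\{z:\|f+zg\|<\tau\|g\|\}$ has diameter at most $2\tau$. This bounds the failure probabilities of (G2)–(G4) by $O(\sqrt\tau)$. The Remez inequality does the same for (G5). The observations are thus good with probability at least $1-C\sqrt\tau\log(1/\tau)$.

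It suffices to show that good observations give $v_n>\Lambda$ for some $n\le n_1$. Indeed, (G4) then gives $|m_{n+1}|>\tau\Lambda$. For small $\tau$, we have $\tau\Lambda>\exp(\tau^{-1/(9M)})$ and $n_1+1\le n_\tau$. Step 1 and Fatou's lemma then yield (ii).

Suppose therefore that the observations are good and that $v_n\le\Lambda$ for all $n\le n_1$.

Call a quantity *moderate* if it is at most $\Lambda^C$. Let $\mathcal B=[-L,L]^q$, so that $\pi(\mathcal B^c)\le e^{-cL^2}$. By Hölder's inequality, for fixed $p>1$,

$$\|f\|_p\text{ moderate}\quad\Longrightarrow\quad\mathsf E[|f|;\mathcal B^c]\le e^{-cL^2}.\tag{8}$$

The right side is smaller than any power of $\tau$.

**Step 3: The variance controls higher moments.** For even $j$ with $2\le j\le r-2$, (4) and Hölder's inequality give

$$\|u_n\|_{j+2}^{j+2}\le(j+1)\,\|K_n(Y_n)\|_{(j+2)/2}\,\|u_n\|_{j+2}^{j}.$$

Since $(j+2)/2\le j$, (G2) implies

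$$\|u_n\|_{j+2}^2\le(j+1)\big(v_n+\tau^{-1}\|u_{n+1}\|_j\big).$$

Iterating from $j=2$ shows that $\|u_n\|_r$ is moderate for $n\le n_0+1$. By (G2), $\|K_n(Y_n)\|_r$ is moderate for $n\le n_0$.

**Step 4: The gain stays close to $K_\rho$.** The following are proved by induction on $n\le n_0$.

- (a) $\sup_\omega|Y_n(\omega)|^{2r}\pi(\omega)$ is moderate.
- (b) The first $2M-1$ moments of $Y_n$ and the coefficients of $K_n$ are within $O(\tau^{1/5})$ of those of $Y_0$ and $K_\rho$.

Both hold for $n=0$. The constants do not accumulate, because the induction only needs the earlier errors in (b) to be below a fixed small number.

Assume (b) at all steps before $n$. By (G1), each of these steps moves a point $|x|\le2L$ by at most $C\tau^{1/4}$ when $|\zeta|\le L$. Hence

$$|Y_n-Y_0|\le\tau^{1/5}\quad\text{on }\mathcal B.\tag{9}$$

Thus $\mathsf E[Y_n^j;\mathcal B]=\mathsf EY_0^j+O(\tau^{1/5})$ for every fixed $j$. By (9) and $v_n\le\Lambda$, the mean $m_n$ is moderate. So $\|Y_n\|_r$ is moderate, and (8) gives $m_n=m_\rho+O(\tau^{1/5})$. The coefficients of $K_n$ are moderate, because $\mathsf E[K_n(Y_n)^2;\mathcal B]$ is a uniformly positive definite form in them.

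*Claim: some coefficient of $K_n$ of positive degree has modulus at least $\Lambda^{-C}$.*

Suppose first that $M=2$, so $k=3$. The cubic coefficient of $Q_{n-1}$ is $(K_{n-1}')^3\,\mathsf Eu_{n-1}^3$, which is bounded away from zero by (b). By (G5), $|\mathsf Eu_n^3|\ge c\tau^3$. The slope $\mathsf Eu_n^3/(2v_n)$ of $K_n$ therefore has modulus at least $c\tau^3/\Lambda$.

Now let $M\ge3$, so that $k\le M\le r$ and $r\ge4$. Put $Q(z)=D_k(Y_0+zK_\rho(Y_0))$. If $k_0=3$, then $Q(0)\ne0$. If $k_0\ge4$, then $Q'(0)=D_{k_0}(Y_0)\neq0$. To see this, note from (5) that for $2\le j\le M$ the $j$-th central moment of $Y_0+zK_\rho(Y_0)$ has derivative $D_{j+1}(Y_0)$ at $z=0$, and that this vanishes for $j<k$.

We show that the same coefficient of $Q_{n-1}$ is bounded away from zero. Write $\alpha=\alpha_{n-1}$ and $\kappa=K_{n-1}(Y_{n-1})$. Both have moderate $L^r$ norms. The coefficients of $Q_{n-1}$ are polynomials in the moments $\mathsf E[\alpha^i\kappa^j]$ with $i+j\le k$. The part of such a moment on $\mathcal B$ equals $\mathsf E[Y_0^iK_\rho(Y_0)^j]+o(1)$. If $k<r$, the part on $\mathcal B^c$ is negligible by (8).

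If $k=r$, then $M=r\ge4$ and $k_0=M+1$. In this case $K_\rho-v_\rho$ is nonzero and orthogonal to all polynomials of degree $M-2$ or less, so it has degree $M-1$. Apart from the term in $\zeta_{n-1}$, the variable $\alpha$ is then a polynomial in $Y_{n-1}$ of degree at least $M$, with bounded coefficients and a leading coefficient of modulus at least $c\tau$. It follows that $\|Y_{n-1}\|_{Mr}$ and $\|\kappa\|_{Mr/(M-1)}$ are moderate. The linear coefficient of $Q_{n-1}$ involves only $\mathsf E\alpha^i$ and $\mathsf E[\alpha^i\kappa]$ with $i\le k-1$, and (8) now applies to all of these.

In both cases (G5) gives $|D_k(Y_n)|\ge c\tau^k$. On the other hand, (5) gives

$$D_k(Y_n)=(k-1)\operatorname{Cov}\big(K_n(Y_n)-K_n(0),\,u_n^{k-2}\big).$$

Since $k-1<r$, the contribution of $\mathcal B^c$ is negligible by (8). By (9), the contribution of $\mathcal B$ is at most $C$ times the largest modulus of a coefficient of positive degree. This proves the claim.

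By the claim, (G3) and Lemma 2, $|F_n|_*\ge\Lambda^{-C}$. By Jensen's inequality, $\|F_n(Y_n)-m_{n+1}\|_r\le\|u_{n+1}\|_r$, which is moderate. Apply Lemma 1(ii) to $Y_n$ and $F_n-m_{n+1}$, noting that $|Y_n(0)|\le1$ by (9). The factor $(Cqd^2)^q$ is $\exp(O(\log^2\tau))$, hence moderate. This proves (a) at points where $|Y_n|\ge2$. Elsewhere it follows from $\pi\le C^q$.

For $j\le2r-1$, (a) and (6) give

$$\mathsf E[|Y_n|^j;\mathcal B^c]\le\Lambda^C\int_{\mathcal B^c}\pi^{1-j/(2r)}\le e^{-cL^2}.$$

Since $2r-1\ge2M-1\ge\max(2M-2,M+1)$, this and (9) prove (b).

**Step 5: Contradiction.** By (b), Lemma 2 now applies with $\Gamma=O(1)$. Thus $|F_n|_*\ge c\tau^2$ for $n\le n_0$. Put

$$R_n=\max\{|Y_n(x,0,\dots,0)|:0\le x\le e\tau^{-3}\}.$$

Lemma 1(i) gives $R_{n+1}\ge\tau^3R_n^2$ for small $\tau$. Since $\tau^3R_0=e$, it follows that $R_{n_0}\ge\exp(2^{n_0})\ge\exp(\tau^{-7})$. On the segment defining $R_n$, (6) gives $\pi\ge\exp(-C\tau^{-6})$. This contradicts (a) at $n=n_0$. ∎

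### C. Proof of Theorem 2

Write $\langle\cdot\rangle$ for the average over the particles. Let $u^i=X^i-m$, $v=\langle u^2\rangle$, $\xi^i=u^i/\sqrt v$ and $\gamma=\langle\xi^3\rangle$. The slope of the gain is $b=\frac12\gamma\sqrt v$. The coefficients of (2) are smooth where $v>0$, so the solution exists as long as $m$, $v$ and $1/v$ stay bounded. With $dI=dZ-m\,dt$, Itô's formula gives

$$du^i=u^i\Big(b\,dI+\frac{\theta b^2-v}2\,dt\Big)-\frac b2\big((u^i)^2-v\big)\,dt,$$

$$dm=v\,dI+\frac{\theta-1}2\,bv\,dt,\qquad dv=2bv\,dI-v^2dt+(\theta-1)b^2v\,dt.\tag{10}$$

The first term in $du^i$ multiplies all the $u^i$ by one positive stochastic exponential, which cancels on standardizing. Hence

$$\frac{d\xi^i}{dt}=-\frac{v\gamma}4\big((\xi^i)^2-\gamma\xi^i-1\big).\tag{11}$$

**Step 1: Solution of (11).** Label the leftmost particle by $1$, and put $\ell=-\xi^1_0$. With probability tending to one, $\gamma_0>0$. For $0\le\lambda<1/\ell$, define

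$$y^i(\lambda)=\frac{\xi^i_0}{1+\lambda\xi^i_0}.$$

Let $s(\lambda)$ be the standard deviation of these points, $\eta^i(\lambda)$ their standardized values, and $g(\lambda)=\langle\eta^3\rangle$. Since $dy^i/d\lambda=-(y^i)^2$,

$$\frac{d\eta^i}{d\lambda}=-s\big((\eta^i)^2-g\eta^i-1\big),\qquad\frac{dg}{d\lambda}=-3s\big\langle(\eta^2-g\eta-1)^2\big\rangle .$$

For $N\ge3$ distinct points, $g$ is thus strictly decreasing. As $\lambda\uparrow1/\ell$, only $y^1$ diverges, and $g\to-(N-2)/\sqrt{N-1}<0$. So $g$ has a unique zero $\lambda_*<1/\ell$.

Let $\lambda_t$ solve $\dot\lambda=v_t\,g(\lambda)/(4s(\lambda))$ with $\lambda_0=0$. It increases and stays below $\lambda_*$. By uniqueness for (11), $\xi^i_t=\eta^i(\lambda_t)$. In particular, $\gamma_t=g(\lambda_t)$ is positive and decreasing.

**Step 2: Only one particle moves far.** By Assumption A1, the following hold with probability tending to one:

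- $c\sqrt{\log N}\le\ell\le C\sqrt{\log N}$;
- at most a fraction $N^{-c}$ of the $\xi^i_0$ lie below $-\ell/2$;
- $\xi^i_0\ge-\ell+1/\log N$ for all $i\ne1$.

For the last statement, condition on the second smallest sample being $x<0$. The smallest then has density $\rho/\int_{-\infty}^x\rho$ on $(-\infty,x)$, and this is at most $C(1+|x|)$.

For $i\neq1$ with $\xi_0^i<-\ell/2$, these bounds give $|y^i|\le C\log^2N$. For $\xi^i_0\ge-\ell/2$, we have $|y^i-\xi^i_0|\le2(\xi^i_0)^2/\ell$. Therefore, uniformly in $\lambda$,

$$\frac1N\sum_{i\ne1}|y^i(\lambda)-\xi^i_0|^3\to0 .$$

The points $y^i$, $i\ne1$, thus have mean $o(1)$, variance $1+o(1)$ and third central moment $\gamma_\rho+o(1)$. Let $R(\lambda)\ge0$ be the distance from $y^1$ to their mean. The third central moment of all $N$ points is

$$\gamma_\rho+o(1)-(1+o(1))R^3/N+O(R/N).$$

It is nonnegative on $[0,\lambda_*]$, so $R=O(N^{1/3})$ there. Consequently, uniformly on $[0,\lambda_*]$,

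$$s=1+o(1),\qquad\langle|\eta-\xi_0|^2\rangle=o(1),\qquad g=\gamma_\rho-R^3/N+o(1).\tag{12}$$

**Step 3: The limit.** By (12), as long as the solution exists,

$$\int_0^tv\gamma\,dt'=4\int_0^{\lambda_t}s(\lambda)\,d\lambda\le\frac8\ell,\qquad\int_0^tb^2\,dt'\le\frac{2\gamma_0}\ell\to0.\tag{13}$$

Stop the process when $|m-\bar m|=1$ or $|v-\bar v|=\bar v_T/2$. Up to this time, (13) shows that the integrals of all terms in (10) containing $b$ tend to zero in probability, uniformly on $[0,T]$. The remaining terms are the Kalman equations for $(\bar m,\bar v)$. Gronwall's inequality, applied first to $v$ and then to $m$, gives uniform convergence to $(\bar m,\bar v)$. The stopping time therefore exceeds $T$ with probability tending to one, which proves existence.

Part (i) follows from $X^i_t=m_t+\sqrt{v_t}\,\xi^i_t$ and (12). Since $\gamma$ is decreasing, (13) gives $\gamma_t\le8/(\ell\int_0^tv)\to0$ for $t>0$. Together with the law of large numbers at $t=0$, this proves (ii). Finally, (12) gives $R(\lambda_t)^3/N\to\gamma_\rho$, which proves (iii). ∎

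### D. Proof of Theorem 3

Condition on the hidden state. Fix $A\ge1$, and put

$$p=M-1\ge3,\qquad x_N=\sigma\sqrt{2\log N},\qquad y_N=x_N^{1-p},\qquad t_N=Ay_N^2 .$$

Let $S$ be the first time at which $\max_i|X^i_t|\ge N^\beta$, or one of the first $2p$ empirical moments differs from that of $\rho$ by at least $\delta$. Choose $\delta$ so small that, before $S$, the gain is well defined, its coefficients are bounded, and its leading coefficient $b_t$ satisfies $|b_t|\ge c$.

The solution exists up to $S$. It preserves the order of the particles, because they all solve the same scalar equation with locally Lipschitz coefficients. All estimates below are on $[0,S\wedge t_N]$, and $o(\cdot)$ is meant in probability, uniformly in time.

**Step 1: Particles in the tails.** Consider a particle with $x_N/2\le|X_0|\le2x_N$. Stop it if $|X|$ falls to $x_N/H$, where $H>2$ is a constant. Let $f(x)=|x|^{1-p}$ and $Y=f(X)$, and put $G=K_tf'$. Itô's formula with $\theta=1$ gives

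$$dY=G\,dZ+\tfrac12\big(K_tG'-(X+m)G\big)\,dt .$$

Here $G=-(p-1)\varepsilon b_t+O(1/|X|)$ and $G'=O(X^{-2})$, where $\varepsilon=(\operatorname{sgn}X_0)^{p+1}$. The drift of $Y$ is thus bounded by $C|X|^{p-2}=CY^{\nu-1}$, with $\nu=1/(p-1)$.

Since $Y^\nu=1/|X|\to0$ and $G^2\ge c$, the drift of $Y^{1+\nu}$ is at least $cY^{\nu-1}$. Optional stopping gives $\mathsf E\int Y^{\nu-1}dt\le C_Hy_N^{1+\nu}$. The integrated drift of $Y$ is therefore $o(y_N)$. The stochastic integral of the $O(1/|X|)$ term is also $o(y_N)$. Hence

$$Y_t=Y_0-\varepsilon\,\mathcal M_t+o(y_N),\qquad\mathcal M_t=(p-1)\int_0^tb\,dW.\tag{14}$$

Since $\sup|\mathcal M|/y_N$ is tight, the limiting probability that the particle is stopped tends to zero as $H\to\infty$. So (14) holds without this stopping.

**Step 2: $S$ is small.** By Assumption A1, the two extreme particles start at $\pm(1+o(1))x_N$. Their $Y$ processes stay positive, so (14) gives

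$$\varepsilon\,\mathcal M_t\le(1+o(1))y_N\quad\text{for }\varepsilon=1\text{ and }\varepsilon=(-1)^{p+1}.\tag{15}$$

The martingale $\mathcal M$ is a time-changed Brownian motion whose clock is at least $ct$. By the reflection principle,

$$\mathsf P[S>t_N]\le CA^{-1/2}+o(1).\tag{16}$$

**Step 3: The moments do not cause the stop.** Choose $\eta>0$ with $3\eta<1-2p\beta$. Consider the two particles that start closest to $\pm(1-\eta)x_N$. By (14) and (15), they satisfy

$$Y_t\ge\big((1-\eta)^{1-p}-1-o(1)\big)y_N .$$

They therefore remain within $C_\eta x_N$ of the origin, and so do all particles between them. With probability tending to one there are at most $N^{3\eta}$ other particles. These contribute at most $N^{3\eta-1+2p\beta}\to0$ to each of the first $2p$ moments.

Next take a particle with $|X_0|\le\sqrt{x_N}$, stopped when it has moved a unit distance. Its integrated drift and its quadratic variation are both at most $Cx_N^pt_N\le CA/x_N$. By the exponential martingale inequality, it moves more than $x_N^{-1/4}$ with probability at most $2\exp(-c\sqrt{x_N}/A)$. Also, $\mathsf P[|X_0|>\sqrt{x_N}]\le Ce^{-cx_N}$. The fraction of all particles that move more than $x_N^{-1/4}$ is therefore $o(x_N^{-2p})$.

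These bounds show that the first $2p$ empirical moments stay within $o(1)$ of those of $\rho$. So, outside an event of vanishing probability, $S\le t_N$ implies $\max_i|X^i_S|=N^\beta$. Since $t_N$ is a constant multiple of $A(\log N)^{-(M-2)}$ and $A$ is arbitrary, (16) completes the proof. ∎
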